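# An Efficient and Instance-Optimal Algorithm for Thresholding Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study thresholding in a Markov decision process (MDP) with unknown transitions and rewards. A player must return a policy of value at least $\theta$, or report that none exists. The instance-dependent lower bound for this problem is a non-convex optimization problem. We solve it exactly whenever the optimal value exceeds $\theta$, assuming that the player cannot rule out that an unknown action ends the play without reward.

With a generative model, the characteristic time $T^*$ is the reciprocal of the radius at which a Kullback–Leibler robust Bellman recursion takes the value $\theta$, and the optimal sampling proportions are explicit. With rollouts from the root, $1/T^*$ is the value of a convex program. For both kinds of access we give a $\delta$-correct algorithm with polynomial time per round. Its expected sample complexity is $(1+\varepsilon)T^*\log(1/\delta)$ plus a $\delta$-free term that is nearly linear in $T^*$. If no good policy exists, an opponent is added, or the assumption is dropped, then approximating $T^*$ within any constant factor is NP-hard.

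## 1 Introduction

Monte Carlo Tree Search is a standard method for planning with a simulator, in games and in stochastic environments (Kocsis and Szepesvári, 2006). Its sharpest sample complexity theory concerns a restricted model, in which the moves are known and only the leaves of a tree are random (Kaufmann and Koolen, 2017).

In that model, Nameki, Nakamura, Komiyama and Tabata (2026) showed that asking whether the root value reaches a threshold makes the optimal sample complexity explicit. It obeys a short recursion, and finding a good move costs asymptotically no more than deciding that one exists. Their recursion needs subtrees that can be refuted separately at the same threshold. This fails once transitions are random or paths merge.

With unknown transitions, the instances having a different answer form a non-convex set. Al Marjani and Proutiere (2021), for best policy identification, and Russo and Pacchiano (2025), for policy evaluation, therefore relax the lower bound. Kone and Jamieson (2026) approach best policy identification by posterior sampling. Two works treat thresholds.

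- Ariu, Wang, Proutiere and Abe (2026) test one given policy with a generative model. Their test is asymptotically optimal for a sampling allocation fixed in advance. It writes a joint Kullback–Leibler (KL) ball as a union of boxes and searches over the boxes.
- Li and Cheung (2026) identify a good policy from episodes. The coefficient of $\log(1/\delta)$ in their bound is $O(H^2/\Delta^2)$, where $H$ is the horizon and $\Delta$ is the margin over the threshold. They leave tighter instance-dependent bounds open.

We determine the exact coefficient, optimizing over both the policy and the allocation (Section 3). With a generative model, a single box, with the same radius for every unknown action, gives the answer. We then attain the bound at finite $\delta$, with a generative model and with rollouts (Sections 4 and 5). The guarantee does not depend on action gaps, smallest transition probabilities, or uniqueness of an optimal policy or allocation. Section 6 shows that each hypothesis of the formula is needed for tractability. Section 7 gives an optimal adaptive policy test and recovers the recursion of Nameki et al.

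Two main ingredients come from earlier work. Robust Bellman equations are due to Iyengar (2005) and Nilim and El Ghaoui (2005). Cubuktepe et al. (2017) used logarithmic variables and relaxed normalization to apply geometric programming to parametric MDPs. To our knowledge, the resulting identity for the characteristic time and the matching algorithm are new.

## 2 Problem Setting

Let $S$ be a finite set of states with root $s_0$, and let $\bot$ be a terminal state. Each $s\in S$ has a finite nonempty set $\mathcal A(s)$ of actions. Each action $e$ has a finite set $O_e$ of outcomes. An outcome $o$ has a known reward $r_o\in[0,1]$ and a known successor $s_o\in S\cup\{\bot\}$. Random rewards are represented by outcomes that share a successor. Paths may merge.

Some actions have known outcome distributions. The other $n$ actions are called *arms*, and each has at most $B$ outcomes. A *kernel* $q=(q_e)$ gives a distribution for every action and agrees with the known ones. The true kernel is $p$.

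We allow two kinds of horizon:

- a discount $\gamma<1$, with $H=1/(1-\gamma)$;
- an acyclic graph with $\gamma=1$, with $H$ the largest number of actions on a path.

A *policy* $\pi$ selects one action at each state. A *mixture* $\sigma$ draws a policy at the start of the play. Let $V^\pi(q)$ and $V^\sigma(q)$ be their expected discounted rewards from $s_0$. Put $V(q)=\max_\pi V^\pi(q)$, and write $V_s(q)$ for the optimal value from $s$. The instance is *winning* if $V(p)>\theta$ and *losing* if $V(p)<\theta$.

**Assumption 2.1.** Every arm has a *loss outcome*, with reward $0$ and successor $\bot$. Its probability under $p$ may be zero.

This assumption concerns what the player knows, and it does not restrict $p$. It holds for a Bernoulli leaf, and for a simulator that can report termination with zero reward at any unknown step.

Let $\theta_0$ be the optimal value when every arm always loses. We assume $\theta_0<\theta\le H$, since otherwise no sample is needed. Put $g=\theta-\theta_0$.

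In each round the player performs one *experiment* $u$.

- With **generative access**, $u$ is an arm, and the player observes one outcome of it.
- With **rollout access**, on an acyclic graph, $u$ is a policy, and the player observes one play from $s_0$.

Let $\omega^u_e(q)$ be the probability that $u$ uses arm $e$ under $q$. For a distribution $\nu$ over experiments, put $\omega^\nu=\sum_u\nu_u\omega^u$. Let $\Omega(q)$ be the set of all vectors $\omega^\nu(q)$. History-dependent play produces no other visit vectors. Let $D$ be the largest number of arms used in one experiment. Thus $D=1$ with generative access and $D\le H$ with rollouts.

**Definition 2.2 ($\delta$-correctness).** Let $\delta\in(0,1/2)$. An algorithm is $\delta$-correct if, whenever $V(p)\ne\theta$, it stops almost surely and errs with probability at most $\delta$. The output 'lose' is correct if $V(p)<\theta$. The output $\sigma$ is correct if $V^\sigma(p)\ge\theta$.

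**Problem 2.3.** Minimize the expected number of rounds $\mathbb E[\tau_\delta]$ over $\delta$-correct algorithms.

## 3 Optimal Allocation

For nonnegative weights $w$ on the arms, define
$$
G(p,w)=\inf_{q:\,V(q)\le\theta}\ \sum_e w_e\,\mathrm{KL}(p_e,q_e),
\qquad
\frac1{T^*}=\max_{w\in\Omega(p)}G(p,w). \tag{1}
$$
Throughout this section, $p$ is winning. The usual change of measure gives the following bound (Appendix A).

**Theorem 3.1** (after Garivier and Kaufmann, 2016). Every $\delta$-correct algorithm satisfies $\mathbb E[\tau_\delta]\ge T^*\log\frac1{2.4\delta}$. This holds even if the algorithm only has to answer 'win' or 'lose'.

With generative access, the following recursion solves (1).

> **Recursive Formula 1.** For $\rho>0$, put $W_\bot=0$, $y_o=r_o+\gamma W_{s_o}(\rho)$, and
> $$W_s(\rho)=\max_{e\in\mathcal A(s)}L_e,$$
> $$L_e=\begin{cases}\displaystyle\sum_o p_e(o)\,y_o&(e\text{ is known}),\\[2mm] \displaystyle\max_{\mu\ge0}\Big[\exp(-\rho)\prod_o(y_o+\mu)^{p_e(o)}-\mu\Big]&(e\text{ is an arm}).\end{cases}$$

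Here $0^0=1$. Lemma B.1 shows that, for an arm, $L_e$ is the least mean of $y$ over distributions $q_e$ with $\mathrm{KL}(p_e,q_e)\le\rho$. It also supplies a minimizer $q_e^*$ and a maximizer $\mu_e$. The recursion has a unique solution, by backward induction or by contraction.

**Theorem 3.2.** Consider generative access. The equation $W_{s_0}(\rho)=\theta$ has a unique solution $\rho^*>0$, and
$$T^*=1/\rho^*.$$
At $\rho=\rho^*$, let $\pi$ select a maximizing action at each state. Let $m_e$ be the expected discounted number of uses of arm $e$ under $\pi$ and $q^*$. Then the proportions
$$w_e^*\ \propto\ m_e\,(L_e+\mu_e)$$
are optimal. They certify the single policy $\pi$, in the sense that
$$\sum_e w_e^*\,\mathrm{KL}(p_e,q_e)\ge\rho^*\quad\text{whenever }V^\pi(q)\le\theta. \tag{2}$$

The proof is in Appendix B. Thus $T^*$ is found by bisection on one scalar. The policy to certify is the robustly optimal one, which need not be optimal under $p$.

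**Example 3.3.** Suppose that the root moves, with known uniform probabilities, to one of $n$ Bernoulli arms of mean $x>\theta$. Then $T^*=1/\mathrm{kl}(x,\theta)$ for every $n$, where $\mathrm{kl}$ is the Bernoulli divergence. Separate confidence intervals after $t/n$ draws per arm have KL radius about $n\log(1/\delta)/t$. The theorem says that the right radius is $\log(1/\delta)/t$, as if each arm had received the whole budget.

Near the threshold, the formula typically holds without Assumption 2.1.

**Proposition 3.4.** Suppose that, for every arm $e$ that is optimal at its state under $p$, the quantity $r_o+\gamma V_{s_o}(p)$ is not constant on the support of $p_e$. If $\theta<V(p)$ is close enough to $V(p)$, then $\mathbb E[\tau_\delta]\ge\log(1/(2.4\delta))/\rho^*$ under generative access, even for algorithms that know the support of every $p_e$.

For rollouts we use logarithmic coordinates. Let $z=(z_{e,o})$ be real numbers with $\sum_o\exp(z_{e,o})\le1$ for every arm. Let $q(z)$ be the kernel with probabilities $\exp(z_{e,o})$, with all missing mass added to the loss outcome. Define
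$$k_e(p,z)=\sum_o p_e(o)\big(\log p_e(o)-z_{e,o}\big),$$
and let $\mathcal Z$ be the set of such $z$ with $V(q(z))\le\theta$.

**Theorem 3.5.** The set $\mathcal Z$ is convex, and $G(p,w)=\inf_{z\in\mathcal Z}w\cdot k(p,z)$ for every kernel $p$. For a winning instance and either kind of access, $1/T^*$ is the value of the convex program
$$\inf_{z\in\mathcal Z}\ \max_u\ \omega^u(p)\cdot k(p,z).$$

The proof is in Appendix C. With rollouts, the inner maximum is an ordinary planning problem with rewards $k_e$.

## 4 A Track-and-Stop Algorithm

Let $N_e(t)$ be the number of uses of arm $e$ in the first $t$ rounds. Let $\hat p(t)$ be the empirical kernel, taken to be uniform on unused arms.

### 4.1 Stopping Rule

The generalized likelihood ratio statistic is $Z(t)=G(\hat p(t),N(t))$. Define
$$\beta_t=\log\frac2\delta+nB\log(t+1),\qquad \beta'_t=\log\frac{2n}\delta+B\log(t+1),$$
$$\mathcal C_t=\Big\{q:\sum_eN_e(t)\,\mathrm{KL}(\hat p_e(t),q_e)\le\beta_t\Big\}.$$

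**Lemma 4.1.** If $Z(t)\ge\beta_t+1$, then some mixture $\sigma$ has $V^\sigma(q)\ge\theta$ for every $q\in\mathcal C_t$.

The proof is in Appendix C. For the answer 'lose' we use the optimistic value
$$\overline V(t)=\max\{V(q):N_e(t)\,\mathrm{KL}(\hat p_e(t),q_e)\le\beta'_t\text{ for all arms }e\}.$$

### 4.2 Sampling Rule

In round $t$, write $\hat p=\hat p(t-1)$. Choose any distribution $\nu_t$ over experiments with
$$G(\hat p,\omega^{\nu_t}(\hat p))\ge\max_{w\in\Omega(\hat p)}G(\hat p,w)-1/t. \tag{3}$$

Uniform forced exploration is unavailable with rollouts, because an arm may be hard to reach. We instead use bonuses of order $1/N_e$, as in Ménard et al. (2021). Put $b_e=B/(B+N_e(t-1))$ for arms and $b_e=0$ for known actions. Define
$$x^u(q)=\mathbb E^u_q\Big[1-\prod_{e\text{ used}}(1-b_e)\Big],\qquad u_t\in\arg\max_u x^u(\hat p). \tag{4}$$
With rollouts, $u_t$ is found from $x_\bot=0$ and $x_s=\max_{e\in\mathcal A(s)}[b_e+(1-b_e)\sum_o\hat p_e(o)x_{s_o}]$.

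### 4.3 Algorithm

> **Algorithm 1.** Input: $\theta$, $\delta$, and $\varepsilon\in(0,1/10]$. For $t=1,2,\dots$:
> 1. With probability $\varepsilon$, perform $u_t$. Otherwise perform an experiment drawn from $\nu_t$.
> 2. Compute $Z(t)$ with error at most $1$. If the result is at least $\beta_t+2$, return a mixture as in Lemma 4.1.
> 3. Compute an upper bound on $\overline V(t)$ with error at most $1/(t+1)$. If it is below $\theta$, return 'lose'.

## 5 Analysis

### 5.1 Upper Bound of Expected Sample Complexity

The notation $\tilde O$ hides absolute constants and a fixed power of the logarithms of $n,B,H,1/g,1/\varepsilon$ and $T^*$. In part (c), $T^*$ is replaced in this list by $1/\Delta$ and $\log(1/\delta)$.

**Theorem 5.1.** For either kind of access, the following hold.

(a) Algorithm 1 is $\delta$-correct.

(b) On every winning instance,
$$\mathbb E[\tau_\delta]\le(1+10\varepsilon)\,T^*\log\frac1\delta+\tilde O\!\left(\frac{DnB\,T^*}{\varepsilon^2}\right)+3 .$$

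(c) On every losing instance, with $\Delta=\theta-V(p)$,
$$\mathbb E[\tau_\delta]=\tilde O\!\left(\frac{\kappa^2\,n\,(\log(1/\delta)+B)}{\varepsilon\Delta^2}\right),$$
where $\kappa=H$ with rollouts and $\kappa=H^2$ with generative access.

The proof is in Appendix D. Part (c) is not claimed to be instance-optimal. Part (b) and Theorem 3.1 give the following.

**Corollary 5.2.** With $\varepsilon=\min\{1/10,\log^{-1/3}(1/\delta)\}$, every winning instance satisfies $\mathbb E[\tau_\delta]/\log(1/\delta)\to T^*$ as $\delta\to0$.

The episodic model of Li and Cheung (2026), with $S_0$ states per stage and $A_0$ actions, is covered by adding loss outcomes of probability zero. Pinsker's inequality, applied to an optimal policy, gives $T^*=O(H^2/\Delta^2)$ for $\Delta=V(p)-\theta$. So even in the worst case, part (b) gives $O(H^2\Delta^{-2}\log(1/\delta))+\tilde O(H^4S_0^2A_0\Delta^{-2})$, which is their bound up to logarithms in the second term. Their algorithm returns a deterministic policy, whereas ours returns a mixture.

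### 5.2 Time Complexity

**Theorem 5.3.** Round $t$ of Algorithm 1, including the computation of its output, takes time polynomial in the input size, $H$, $\log t$, $\log(1/\delta)$ and $\log(1/g)$.

The proof, in Appendix C, uses the ellipsoid method. We make no claim about practical running time.

## 6 Limits of the Recursive Formula

In each setting below, $T^*$ is defined by (1), with the infimum taken over kernels whose value is on the other side of the threshold.

**Theorem 6.1.** With generative access on acyclic graphs, it is NP-hard to approximate $T^*$ within any constant factor for each of the following classes:

(a) winning instances in which some states belong to a minimizing opponent;

(b) losing instances of the model in Section 2;

(c) winning instances without Assumption 2.1, even with one action per state.

The proof is in Appendix E.

## 7 Policy Testing Problem

Call an acyclic instance a *playout* if it has one action per state and satisfies three conditions:

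- the only nonzero rewards belong to terminal *win outcomes* of reward $1$;
- every arm has both a win outcome and a loss outcome;
- $\theta$ lies strictly between the values obtained when all arms lose and when all arms win.

Exchanging terminal wins and losses turns $V$ into $1-V$. Hence Theorem 3.2 defines a critical radius on either side of the threshold.

**Corollary 7.1.**

(a) For deciding whether the value of a playout exceeds $\theta$, one algorithm satisfies Theorem 5.1(a), Theorem 5.3, and the bound of Theorem 5.1(b) on both winning and losing instances.

(b) Consider generative access to a MAX/MIN tree whose leaves are disjoint playouts and whose root value is not $\theta$. Let $d_\ell$ be the critical radius of leaf $\ell$ if its value is strictly on the same side of $\theta$ as the root value, and let $d_\ell=0$ otherwise. Over the children $c$ of a node $s$, put $d_s=\max_c d_c$ at the winner's nodes and $d_s=(\sum_c1/d_c)^{-1}$ at the loser's nodes. Then $T^*=1/d_{s_0}$.

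The proof is in Appendix F. A Bernoulli leaf of mean $x$ has critical radius $\mathrm{kl}(x,\theta)$. For such leaves, part (b) is the recursion of Nameki et al. (2026).

## A Proof of Theorem 3.1 (Lower Bound)

Summing over the outcome sequences from $s_0$ that are consistent with $\pi$ gives
$$V^\pi(q)=\sum_{o_1,\dots,o_j}\gamma^{j-1}r_{o_j}\prod_{i=1}^jq(o_i). \tag{5}$$
This is a power series with nonnegative coefficients in the arms' probabilities. It does not involve their loss probabilities, and its constant term is at most $\theta_0$.

**Lemma A.1.** Let $a\in(0,1/2]$ and $\xi=ag/(2BH^2)$. For every kernel $q$ there is a kernel $q^a$ whose arm probabilities are all at least $\xi$, such that for all $p'$, $e$ and $\pi$,
$$\mathrm{KL}(p'_e,q^a_e)\le\mathrm{KL}(p'_e,q_e)+2a,\qquad V^\pi(q^a)\le(1-a)V^\pi(q)+a(\theta-g/2).$$

*Proof.* On each arm, give every non-loss outcome probability $(1-a)q_e(o)+\xi$, and give the rest to the loss outcome. Since $B\xi\le a$, every outcome has probability at least $(1-a)q_e(o)+\xi$. The KL bound follows from $-\log(1-a)\le2a$.

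By (5), scaling the probabilities by $1-a$ gives a value of at most $(1-a)V^\pi(q)+a\theta_0$. Adding $\xi$ raises each one-step expectation by at most $B\xi H$, over at most $H$ discounted steps. The total increase is at most $B\xi H^2=ag/2$. ∎

Letting $a\to0$ shows that $G$ is unchanged if we restrict its infimum to kernels with positive arm probabilities and $V(q)<\theta$.

Take such a kernel, and assume $\mathbb E[\tau_\delta]<\infty$. The output 'lose' has probability at most $\delta$ under $p$ and at least $1-\delta$ under $q$. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives
$$\sum_e\mathbb E[N_e(\tau_\delta)]\,\mathrm{KL}(p_e,q_e)\ge\mathrm{kl}(\delta,1-\delta)\ge\log\frac1{2.4\delta}.$$
The conditional expected visit vector of each round lies in $\Omega(p)$. Hence so does $\mathbb E[N(\tau_\delta)]/\mathbb E[\tau_\delta]$. Taking the infimum over $q$ proves the theorem. ∎

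## B Proof of Theorem 3.2 (Calculation of Optimal Weights)

**Lemma B.1.** Fix an arm, $\rho>0$, and a vector $y\ge0$ that vanishes at the loss outcome. Let $q_e^*$ minimize $q_e\cdot y$ subject to $\mathrm{KL}(p_e,q_e)\le\rho$. Then $q_e^*\cdot y=L_e$. Moreover, some maximizer $\mu_e$ in Recursive Formula 1 satisfies, with $\lambda_e=L_e+\mu_e$,
$$q_e^*(o)(y_o+\mu_e)=\lambda_ep_e(o)\ \text{ for all }o,\qquad \lambda_e\,\mathrm{KL}(p_e,q_e^*)=\lambda_e\rho. \tag{6}$$

*Proof.* For feasible $q_e$ and $\mu\ge0$, the weighted AM–GM inequality gives
$$q_e\cdot y+\mu\ \ge\prod_{o:\,p_e(o)>0}\Big(\frac{q_e(o)(y_o+\mu)}{p_e(o)}\Big)^{p_e(o)}\ge\ \exp(-\rho)\prod_o(y_o+\mu)^{p_e(o)}. \tag{7}$$
The minimization is convex and strictly feasible. So there are Karush–Kuhn–Tucker multipliers $\lambda_e\ge0$ and $\mu_e\in\mathbb R$ that satisfy the second equation of (6) and
$$y_o+\mu_e\ge\lambda_ep_e(o)/q_e^*(o),$$
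with equality if $q_e^*(o)>0$. The ratio is read as zero when $p_e(o)=0$. This gives the first equation of (6).

At the loss outcome $y_o=0$, and therefore $\mu_e\ge0$. By (6), all three expressions in (7) equal $\lambda_e$ at $(q_e^*,\mu_e)$. Hence $\mu_e$ is a maximizer and $q_e^*\cdot y=L_e=\lambda_e-\mu_e$. ∎

*Proof of Theorem 3.2.*

**The critical radius.** The vector $W(\rho)$ solves the ordinary Bellman equation of $q^*$. For any kernel with all divergences at most $\rho$, the Bellman operator dominates that of Recursive Formula 1. By monotonicity of these operators,
$$W_{s_0}(\rho)=\min\{V(q):\max_e\mathrm{KL}(p_e,q_e)\le\rho\}.$$
Define $\rho^*=\min\{\max_e\mathrm{KL}(p_e,q_e):V(q)\le\theta\}$. This is finite by Lemma A.1 and attained by compactness and lower semicontinuity. It is positive because $V(p)>\theta$.

For $\rho<\rho^*$ we have $W_{s_0}(\rho)>\theta$. For $\rho>\rho^*$, Lemma A.1 gives $W_{s_0}(\rho)<\theta$. If $W_{s_0}(\rho^*)<\theta$, moving $q^*$ slightly toward $p$ would make every divergence less than $\rho^*$ and keep the value below $\theta$. That is impossible, so $W_{s_0}(\rho^*)=\theta$.

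From now on $\rho=\rho^*$. The kernel $q^*$ is feasible in (1). Hence $G(p,w)\le\rho^*$ for every probability vector $w$.

**A global inequality.** Let $q$ have positive arm probabilities. In (5), keep only the sequences of positive weight under $q^*$. For each of them, use
$$\prod_i\frac{q(o_i)}{q^*(o_i)}\ge1+\sum_i\log\frac{q(o_i)}{q^*(o_i)}.$$
The values of $\pi$ under $q^*$ are $W$. Splitting a sequence at each occurrence of outcome $o$ of arm $e$ shows that these occurrences have total weight $m_eq_e^*(o)y_o$. Thus
$$V^\pi(q)\ge\theta+\sum_em_e\sum_{o:\,q_e^*(o)>0}q_e^*(o)\,y_o\log\frac{q_e(o)}{q_e^*(o)}.$$
By (6), $q_e^*(o)y_o=\lambda_ep_e(o)-\mu_eq_e^*(o)$. So the inner sum equals
$$\lambda_e\big(\rho^*-\mathrm{KL}(p_e,q_e)\big)+\mu_e\,\mathrm{KL}(q_e^*,q_e).$$
The last term is nonnegative because $\mu_e\ge0$, which came from the loss outcome. Therefore
$$V^\pi(q)\ge\theta+\sum_em_e\lambda_e\big(\rho^*-\mathrm{KL}(p_e,q_e)\big). \tag{8}$$

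Some such $q$ has value below $\theta$, so $\sum_em_e\lambda_e>0$ and $w^*$ is well defined. Inequality (8) gives (2) for kernels with positive arm probabilities. Lemma A.1 extends (2) to all kernels. Since $V^\pi\le V$, we obtain $G(p,w^*)\ge\rho^*$. ∎

*Proof of Proposition 3.4.* As $\rho\to0$, Pinsker's inequality gives $q^*\to p$, and hence $W_s(\rho)\to V_s(p)$ for every $s$.

If $q_e^*$ puts mass outside the support of $p_e$, then (6) forces $\mu_e=0$. On the support we then have $y_o=\lambda_ep_e(o)/q_e^*(o)$. If this happens along a sequence $\rho\to0$, the limit of $y$ is constant on the support. By hypothesis, it therefore does not happen for optimal arms when $\rho$ is small.

For a suboptimal arm $e\in\mathcal A(s)$ and small $\rho$, we have $p_e\cdot y<W_s$. Replacing $q_e^*$ by $p_e$ then leaves the Bellman solution unchanged.

So for all small $\rho$, the value $W_{s_0}(\rho)$ is attained by a kernel with the same support as $p$ and with divergences at most $\rho$. Also, $\rho^*\to0$ as $\theta\uparrow V(p)$, since adding a little loss probability to $p$ strictly lowers its value. Apply the change of measure of Appendix A to these kernels, and let $\rho\downarrow\rho^*$. ∎

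## C Proofs for the Convex Program and Time Complexity

*Proof of Theorem 3.5.* By (5), $V^\pi(q(z))$ is a nonnegative combination of exponentials of linear functions of $z$. It is therefore convex, and so are $V(q(z))$ and $\mathcal Z$.

Adding mass to the loss outcome can only reduce divergence, so $\mathrm{KL}(p_e,q(z)_e)\le k_e(p,z)$. Equality holds when $z=\log q$ for a kernel with positive arm probabilities. By Lemma A.1, $G(p,w)=\inf_{\mathcal Z}w\cdot k(p,z)$.

This objective is affine in each of $w$ and $z$, and $\Omega(p)$ is compact and convex. The minimax theorem (Sion, 1958) exchanges the maximum and the infimum. ∎

In the next two proofs, take $a=1/(8D(t+1))$ in Lemma A.1, and define
$$\mathcal K=\Big\{z:\ z_{e,o}\ge\log\xi-1,\ \ \sum_o\exp(z_{e,o})\le1\Big\}.$$

*Proof of Lemma 4.1.* Let $\mathcal Y=\{z\in\mathcal K:N(t)\cdot k(\hat p(t),z)\le\beta_t+1/2\}$. This set is compact and convex. Since $2a\|N(t)\|_1\le1/4$, it contains $\log q^a$ for every $q\in\mathcal C_t$.

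Since $Z(t)\ge\beta_t+1$, every $z\in\mathcal Y$ has $V(q(z))>\theta$. The function $V^\sigma(q(z))$ is linear in $\sigma$ and convex in $z$. By the minimax theorem, some $\sigma$ has value at least $\theta$ throughout $\mathcal Y$. In fact the weaker property
$$\min_{z\in\mathcal Y}V^\sigma(q(z))\ge\theta-ag/2 \tag{9}$$
is enough. For $q\in\mathcal C_t$, it gives
$$\theta-ag/2\le V^\sigma(q^a)\le(1-a)V^\sigma(q)+a\theta-ag/2,$$
and so $V^\sigma(q)\ge\theta$. ∎

*Proof of Theorem 5.3.* We use the following standard fact (Grötschel et al., 1988). A bounded convex function with an evaluation oracle can be minimized over a convex body with a separation oracle and known inner and outer balls. The time is polynomial in the dimension and in the logarithms of the radii, the range and the accuracy.

The value $V(q(z))$ and a subgradient are obtained by solving one MDP. The body $\mathcal K\cap\mathcal Z$ is bounded. It contains the cube $[\log\xi-1,\log\xi]^{\sum_e|O_e|}$, by Lemma A.1 and the monotonicity of (5). Minimizing $w\cdot k$ over this body gives $G$ up to an error $2a\|w\|_1$, which is accurate enough for $Z(t)$ and for (3).

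This minimum is concave in $w$. We maximize it over the simplex, or over the polytope of state–action flows of $\hat p$. A flow is realized by randomizing independently at each state, which gives $\nu_t$. Dynamic programming computes (4), and optimistic value iteration computes $\overline V(t)$.

It remains to find $\sigma$. The body $\mathcal Y$ contains a cube of side $a$ just below $\log\hat p(t)^a$. Minimize $V(q(z))$ over $\mathcal Y$ to accuracy $ag/4$ by the ellipsoid method with subgradient cuts. Let $\Pi'$ be the polynomially many optimal policies found at the query points.

The same run is valid for the objective $\max_{\pi\in\Pi'}V^\pi(q(z))$, so the minimum of this objective is at least $\theta-ag/4$. By the minimax theorem, the same bound holds for the maximum of the concave function $\sigma\mapsto\min_{\mathcal Y}V^\sigma(q(z))$ over mixtures on $\Pi'$. Maximizing that function to accuracy $ag/4$ gives (9). ∎

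## D Proof of Theorem 5.1 (Sample Complexity)

### D.1 Concentration and stability

Write $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We use $h^2\le\min\{2,\mathrm{KL}\}$, the bound $\mathrm{TV}\le h$ on total variation, and
$$(x-y)_+^2\ge(1-\varepsilon)x^2-y^2/\varepsilon\qquad(x,y\ge0). \tag{10}$$

The first lemma is standard. For its first part, compare Jonsson et al. (2020).

**Lemma D.1.** Let $\eta>0$. Each of the following holds with probability at least $1-\exp(-\eta)$.

(i) For a fixed set $U$ of arms and all $t$,
$$\sum_{e\in U}N_e(t)\,\mathrm{KL}(\hat p_e(t),p_e)\le\eta+|U|B\log(t+1).$$

(ii) For adapted $X_t\in[0,1]$ with conditional means $\bar X_t$, and fixed $\lambda\in(0,1]$ and $T$,
$$\sum_{t\le T}X_t\ge(1-\lambda/2)\sum_{t\le T}\bar X_t-\eta/\lambda.$$

*Proof.* For (i), mix the likelihood of each arm under the uniform prior, and divide by its true likelihood. The product over $U$ is a nonnegative supermartingale that starts at $1$.

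Under the mixture, all count vectors of length $N$ are equally likely, and there are at most $(N+1)^B$ of them. Given its counts, a sequence has probability at least its maximum likelihood. So each factor is at least $(N_e+1)^{-B}\exp(N_e\mathrm{KL}(\hat p_e,p_e))$. Ville's inequality and $N_e(t)\le t$ give (i).

For (ii), the process $\exp\sum_t\big((1-\exp(-\lambda))\bar X_t-\lambda X_t\big)$ is a supermartingale. Apply Markov's inequality and $1-\exp(-\lambda)\ge\lambda-\lambda^2/2$. ∎

The next lemma is a Lipschitz form of the familiar bound $\mathrm{KL}\le(2+\log M)h^2$ (Yang and Barron, 1998).

**Lemma D.2.** If distributions on a finite set satisfy $P,P'\le MQ$, then
$$\big|\sqrt{\mathrm{KL}(P,Q)}-\sqrt{\mathrm{KL}(P',Q)}\big|\le\sqrt{2+\log M}\;h(P,P').$$

*Proof.* Let $\phi(x)=\sqrt{x^2\log x^2-x^2+1}$. Then $\sqrt{\mathrm{KL}(P,Q)}$ is the $L^2(Q)$ norm of $\phi(\sqrt{P/Q})$. For $x^2=\exp(v)\ne1$,
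$$\phi'(x)^2=\frac{v^2\exp(v)}{(v-1)\exp(v)+1}\le2+v_+ .$$
For $v\ge0$, this inequality reads $(v-2)\exp(v)+v+2\ge0$. For $v\le0$, it reads $(v^2-2v+2)\exp(v)\le2$. In both cases equality holds at $0$ and the left side is increasing.

Thus $\phi$ is $\sqrt{2+\log M}$-Lipschitz on $[0,\sqrt M]$. The triangle inequality in $L^2(Q)$ finishes the proof. ∎

Let $P^u_q$ be the law of the observation in experiment $u$ under $q$. The next lemma is a truncated form of Hellinger subadditivity (compare Foster et al., 2024).

**Lemma D.3.** If $c\ge1$ and $h^2(q_e,q'_e)\le cb_e$ for all $e$, then $h^2(P^u_q,P^u_{q'})\le12c\,x^u(q)$.

*Proof.* This is immediate for generative access. For a rollout, let $f_s\in[0,1]$ be half the squared distance $h^2$ between the two laws of the play from $s$. Let $e$ be the action at $s$, and put $h_e=h(q_e,q'_e)$. Let $\bar f$ and $v^2$ be the mean and variance of $f_{s_o}$ under $q_e$. Then
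$$f_s=\tfrac12h_e^2+\sum_o\sqrt{q_e(o)q'_e(o)}\,f_{s_o}\le\tfrac12h_e^2+\bar f+h_ev.$$
The inequality follows by centering $f_{s_o}$ and applying Cauchy–Schwarz, since $\sum_o\sqrt{q_e(o)}(\sqrt{q'_e(o)}-\sqrt{q_e(o)})\le0$.

The function $\psi(f)=f+f^2$ is increasing and $3$-Lipschitz on $[0,1]$, and $\psi(\bar f)=\mathbb E\psi(f_{s_o})-v^2$. Using also $\psi\le2$,
$$
\begin{aligned}
\psi(f_s)&\le\mathbb E\psi(f_{s_o})-v^2+\tfrac32h_e^2+3h_ev\\
&\le\mathbb E\psi(f_{s_o})+4h_e^2\\
&\le6cb_e+(1-b_e)\,\mathbb E\psi(f_{s_o}).
\end{aligned}
$$
Backward induction gives $\psi(f_{s_0})\le6c\,x^u(q)$. Finally, $h^2(P^u_q,P^u_{q'})=2f_{s_0}\le2\psi(f_{s_0})$. ∎

### D.2 Correctness

Apply Lemma D.1(i) to all arms together, and to each arm separately. With probability at least $1-\delta$, we have $p\in\mathcal C_t$ and $V(p)\le\overline V(t)$ for all $t$. On this event every output is correct. Almost sure stopping follows from parts (b) and (c).

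### D.3 Exploration

Fix $T\ge1$, and continue the sampling rule past any stopping time. Put $\ell=2\log(2nT)$. Let
$$J=\sum_{t\le T}\big((1-\varepsilon)\omega^{\nu_t}(p)+\varepsilon\omega^{u_t}(p)\big).$$
Write $x_t=x^{u_t}(p)$ and $\hat x_t=x^{u_t}(\hat p(t-1))$, both with the bonuses of round $t$. Let $\mathcal E_T$ be the event that, for all arms $e$ and all $t\le T$,
$$N_e(t)\,\mathrm{KL}(\hat p_e(t),p_e)\le2B\ell,\qquad N_e(T)\ge(1-\varepsilon)J_e-\ell/\varepsilon,\qquad \sum_{t\le T}x_t\le4nB\ell/\varepsilon. \tag{11}$$

The first two conditions come from Lemma D.1 with $\eta=\ell$. For the third, apply part (ii) with $\lambda=1$ to $X_t=1-\prod_{e\text{ used}}(1-b_e)$. Its conditional mean is at least $\varepsilon x_t$, and
$$\sum_{t\le T}X_t\le n\sum_{j=0}^{T-1}\frac B{B+j}\le nB\ell.$$
Thus $\mathbb P(\mathcal E_T^c)\le(2n+1)\exp(-\ell)\le T^{-2}$. From now on we work on $\mathcal E_T$.

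In every round $t\le T$, we have $h^2(\hat p_e,p_e)\le\min\{2,2B\ell/N_e\}\le4\ell b_e$. The integrand in (4) lies in $[0,1]$. So the triangle inequality and Lemma D.3, with $q=p$, give
$$\sqrt{\hat x_t}\le\sqrt{x_t}+h(P^{u_t}_p,P^{u_t}_{\hat p})\le(1+\sqrt{48\ell})\sqrt{x_t}.$$
Let $\alpha_t=\max_uh^2(P^u_p,P^u_{\hat p})$. Lemma D.3, with $q=\hat p$, and the choice of $u_t$ give $\alpha_t\le48\ell\hat x_t$. Consequently
$$\sum_{t\le T}\hat x_t=O(nB\ell^2/\varepsilon),\qquad\sum_{t\le T}\alpha_t=O(nB\ell^3/\varepsilon). \tag{12}$$

### D.4 Winning instances

Take $a=1/(2T)$ in Lemma A.1, and put $\Lambda=2+\log(1/\xi)$. Define $G_T$ as $G$ with the extra constraint that all arm probabilities of $q$ are at least $\xi$. For every kernel $p'$,
$$G(p',w)\le G_T(p',w)\le G(p',w)+\|w\|_1/T. \tag{13}$$
In $w$, the function $G_T$ is nondecreasing, homogeneous and superadditive. Put $R=DnB\Lambda\ell^3/\varepsilon^2$.

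**Each design is nearly optimal.** Let $\Gamma(p',\nu)=G_T(p',\omega^\nu(p'))$. Let $P^\nu_q$ be the joint law of the experiment and its observation. The chain rule gives
$$\sum_e\omega^\nu_e(p')\,\mathrm{KL}(p'_e,q_e)=\mathrm{KL}(P^\nu_{p'},P^\nu_q).$$
For the kernels $q$ allowed in $G_T$, the likelihood ratio is at most $\xi^{-D}$. So Lemma D.2 gives, in round $t$ and for every $\nu$,
$$\big|\sqrt{\Gamma(p,\nu)}-\sqrt{\Gamma(\hat p,\nu)}\big|\le\sqrt{D\Lambda\alpha_t}.$$
Let $\nu^*$ attain the maximum in (1). By (3) and (13), $\Gamma(\hat p,\nu_t)\ge\Gamma(\hat p,\nu^*)-2D/t$. Hence
$$\sqrt{\Gamma(p,\nu_t)}\ge\sqrt{1/T^*}-2\sqrt{D\Lambda\alpha_t}-\sqrt{2D/t}.$$
Apply (10), sum over $t$, and use (12). This gives
$$G_T(p,J)\ge(1-\varepsilon)\sum_{t\le T}\Gamma(p,\nu_t)\ge(1-\varepsilon)^2\,T/T^*-O(R).$$

**The statistic grows at the optimal rate.** Every divergence in the definition of $G_T$ is at most $\Lambda$. By (11),
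$$G_T(p,N(T))\ge(1-\varepsilon)G_T(p,J)-n\Lambda\ell/\varepsilon.$$
Apply Lemma D.2 to each arm, and then the triangle inequality with weights $N_e(T)$. By (11),
$$\sqrt{G_T(\hat p(T),N(T))}\ge\sqrt{G_T(p,N(T))}-\sqrt{2nB\Lambda\ell}.$$
Combining these bounds with (10) and (13) yields
$$Z(T)\ge(1-4\varepsilon)\,T/T^*-O(R).$$

**The stopping time.** The algorithm has stopped once $Z(T)\ge\beta_T+3$. Put $A=DnB/\varepsilon^2$ and $A'=30nBH^2/g$. For an absolute constant $C$, the event $\mathcal E_T$ therefore implies $\tau_\delta\le T$ whenever
$$(1-4\varepsilon)\,T/T^*\ge\log(1/\delta)+CA\log^4(A'T).$$
Write $A'T=xy$, with $y=\varepsilon T/(40CAT^*)$ and $x=40CAA'T^*/\varepsilon$. Since $\log^4(xy)\le8\log_+^4x+40y$, the condition holds for all
$$T\ge T_0:=\frac{T^*}{1-5\varepsilon}\Big(\log\frac1\delta+8CA\log_+^4x\Big).$$
Thus $\mathbb E[\tau_\delta]\le T_0+1+\sum_{T\ge1}T^{-2}\le T_0+3$. Since $1/(1-5\varepsilon)\le1+10\varepsilon$, part (b) follows.

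### D.5 Losing instances

Let $T\ge2$. By (12), some round $t\in(T/2,T]$ has $\hat x_t=O(nB\ell^2/(\varepsilon T))$. Every kernel $q$ in the definition of $\overline V(t-1)$ satisfies $h^2(\hat p_e,q_e)\le(2+\beta'_T/B)b_e$. Apply Lemma D.3 to compare $\hat p$ with $q$ and with $p$. This gives
$$\max_uh^2(P^u_q,P^u_p)=O\!\left(\frac{n\ell^2(\beta'_T+B\ell)}{\varepsilon T}\right).$$

We also have $V(q)-V(p)\le\kappa\max_uh(P^u_q,P^u_p)$. With rollouts, this holds because returns lie in $[0,H]$. With generative access, each one-step expectation changes by at most $H\max_eh(q_e,p_e)$, over at most $H$ discounted steps.

Hence $\overline V(t-1)+1/t<\theta$ on $\mathcal E_T$ for all $T$ beyond a bound of the form in (c). Summing the tail probabilities as before completes the proof. ∎

## E Proof of Theorem 6.1 (Hardness)

It is NP-hard to approximate the minimum size $\mathrm{OPT}$ of a set cover within any constant factor (see Dinur and Steurer, 2014). Take sets $C_j$, $j\in\mathbb Z_m$, that cover $k\ge4$ elements. In each case we construct an instance of polynomial size with
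$$\frac{\mathrm{OPT}\log k}{m}\le\frac1{T^*}\le\frac{3\,\mathrm{OPT}\log k}{m}. \tag{14}$$

**(a)** There are Bernoulli arms $f_j$, $j\in\mathbb Z_m$, and each wins surely under $p$. The opponent chooses a shift $v\in\mathbb Z_m$. A known action then draws a uniform element $i$. The opponent chooses $j$ with $i\in C_j$, and the play ends with arm $f_{j+v}$.

Let $\theta=4/k^3$, and let $x_j=-\log q_{f_j}(\text{win})$ be the divergence at $f_j$. The value is
$$V(q)=\min_v\frac1k\sum_i\ \min_{j:\,i\in C_j}\exp(-x_{j+v}).$$

Suppose that $V(q)\le\theta$. For a minimizing $v$, each summand is at most $4/k^2\le1/k$. So the sets $C_j$ with $x_{j+v}\ge\log k$ form a cover. Uniform weights on the arms $f_j$ give the lower bound in (14).

For each $v$, define a kernel by putting $x_{j+v}=3\log k$ for $j$ in an optimal cover, and $0$ otherwise. Its value is at most $k^{-3}<\theta$. Averaged over $v$, each arm has divergence $3\,\mathrm{OPT}\log k/m$. This gives the upper bound in (14) for every allocation.

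**(b)** Give all choices to the player, and exchange wins and losses at the arms. The value becomes $1-V(q)$. With threshold $1-\theta$, this is a losing instance with the same alternatives and divergences.

**(c)** Replace each opponent state in (a) by a chain of $m$ arms. Each has an outcome 'continue', of probability one under $p$, and one outcome for each former choice. Continuing past the last arm wins.

The value of a chain is at least the minimum value of its former choices. So any alternative restricts to an alternative of (a) on the arms $f_j$, and the lower bound in (14) persists.

For the upper bound, extend the kernel for shift $v$ as follows. Each chain arm on the intended routes diverts to the intended choice with probability $1-k^{-3/m}$, and otherwise continues. Its divergence is $3\log k/m$. A win requires passing one of two whole chains, or winning at the final arm. The value is therefore at most $3/k^3<\theta$. Averaging over $v$ again gives the upper bound. ∎

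## F Proof of Corollary 7.1

**(a)** If $V(\hat p)\le\theta$, then $G(\hat p,\cdot)=0$, so every design satisfies (3). In that case use the design for the mirrored playout, with threshold $1-\theta$. Conversely, every design is admissible for the mirrored playout when $V(\hat p)\ge\theta$. The exploration rule is the same for both.

Replace step 3 of Algorithm 1 by the mirrored version of step 2, with output 'lose'. Both tests are correct on the event that $p\in\mathcal C_t$ for all $t$. Appendix D.4 applies to whichever of the two playouts is winning.

**(b)** The argument is that of Nameki et al. (2026). Different subtrees share no arms. Overturning the answer at a winner's node requires overturning it at all children, so $G$ is the sum of the children's functions. At a loser's node one child suffices, so $G$ is their minimum.

These functions are homogeneous in $w$. Dividing a unit budget optimally among the children therefore gives $\max_cd_c$ in the first case and $(\sum_c1/d_c)^{-1}$ in the second. Theorem 3.2 supplies the values at the leaves. ∎
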